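# Optimal Model Size for Entropic Riemannian Neural Optimal Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural solvers for entropic optimal transport on a Riemannian manifold represent the coupling by one Schrödinger potential. Micheli, Sapora, Monod and Bhatt proved that such models recover the optimal coupling when the supports are compact and the regularization $\varepsilon$ is fixed, but gave no rate. We bound the required model size. On every complete $p$-dimensional manifold, a log-sum-exp network on $N$ landmark distances recovers the coupling with Kullback–Leibler error at most
$$
C\min\{\tau^2,\tau^{p+3}\},\qquad \tau=N^{-1/p}\varepsilon^{-1/2}.
$$
The constant is independent of $\varepsilon\in(0,1]$ and of the marginals, which are arbitrary measures on a given compact set. Neither exponent can be improved. The first is attained on every manifold, so $\varepsilon^{-p/2}$ is the exact order of the size at which recovery becomes possible. The second is attained on real projective spaces, including $\mathrm{SO}(3)$. Both lower bounds also hold for every model stored in $N$ bits. Finally, recovery needs only finite second moments, and the rate survives up to a subpolynomial factor for sub-Gaussian marginals on homogeneous manifolds.

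## 1 Introduction

Directions, rotations, rigid poses and covariance matrices take values in curved spaces, and optimal transport (OT) between their distributions is naturally posed with the squared geodesic distance. Entropic Riemannian Neural OT [1] solves the regularized problem by applying a network to features, such as distances to landmarks, and using the output as a Schrödinger potential. The main theorem of [1] states that the induced Gibbs plans can approach the entropic coupling in Kullback–Leibler (KL) divergence. It leaves open how large the model must be, what happens as $\varepsilon\to0$, and whether compact supports are needed.

Existing rates rely on smoothness. For the Euclidean quadratic cost, Wang and Goldfeld [2] bound the KL approximation error of a shallow network of width $N$ by $O(\varepsilon^{-\lfloor p/2\rfloor-3}N^{-1/2})$. Patarusau, Puchkin and Yakovlev [3] obtain networks of polylogarithmic size for a Gaussian source and a Gaussian-smoothed target. On manifolds, the rates in [4] concern unregularized OT and assume a smooth Kantorovich potential. Mixture parameterizations are universal in Euclidean space [5], and their manifold version [6] replaces the geodesic cost by smooth kernel-induced costs. The geodesic cost itself is not smooth at the cut locus, and its Schrödinger potentials need not be differentiable.

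A second source of tools is sparse approximation of mixtures, developed for zonoids [7–10], shallow networks [11] and Gaussian mixtures [12]. The exponential of a Schrödinger potential is a mixture of Gibbs kernels. However, this mixture can be as small as $e^{-C/\varepsilon}$ where the target has most of its mass, so additive error bounds lose a factor exponential in $1/\varepsilon$. The main task is to control the *relative* error, under an arbitrary target measure, with constants independent of $\varepsilon$.

*This paper makes three contributions.* First, we prove such a bound on every complete manifold (Theorem 4.1), and transfer it to ReLU networks and to the transport surrogates of [1]. Second, we show that both of its exponents are optimal (Theorem 4.4). Third, we remove the compactness assumption (Theorem 4.5).

Several ingredients come from earlier work. Our ellipsoid covering is a version for convex functions of the Macbeath-region coverings of Arya, da Fonseca and Mount [13]. We count the ellipsoids by a volume estimate in the spirit of Carlier, Pegon and Tamanini [14]. Normalizing by an upper envelope follows sensitivity sampling [15]. Random moment-preserving quadrature on small cells goes back to Bourgain and Lindenstrauss [7], and we choose the cells by Minty's change of variables [16]. The exponent $p+3$ and the use of spherical harmonics for lower bounds appear in zonoid approximation [8].

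## 2 Background

Let $\mathcal M$ be a smooth, connected, complete Riemannian manifold of dimension $p\ge1$, without boundary, and let $c=d^2/2$. We take $\varepsilon\in(0,1]$; a fixed larger value reduces to this case by rescaling the metric. We write $B_r$ for the closed Euclidean ball of radius $r$ about the origin. Positive constants $C$ and $\gamma$ may change from line to line.

**Entropic OT and Gibbs Plans.** For probability measures $\mu,\nu$ with finite second moments, set
$$
\mathrm{OT}_\varepsilon=\min_{\pi\in\Pi(\mu,\nu)}\int c\,d\pi+\varepsilon\,\mathrm{KL}(\pi\|\mu\otimes\nu),
$$
$$
\mathcal T_\nu g(x)=-\varepsilon\log\int e^{(g(y)-c(x,y))/\varepsilon}d\nu(y),\qquad
\mathcal J(g)=\int g\,d\nu+\int\mathcal T_\nu g\,d\mu .
$$
The Gibbs plan of $g$ is
$$
d\pi_g=e^{(\mathcal T_\nu g(x)+g(y)-c(x,y))/\varepsilon}\,d\mu(x)\,d\nu(y).
$$
It has first marginal $\mu$ and is unchanged when a constant is added to $g$, so we do not center potentials.

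By [17, Section 4], the unique optimizer is $\pi^\star=\pi_{g^\star}$. The potentials $f^\star=\mathcal T_\nu g^\star$ and $g^\star=\mathcal T_\mu f^\star$ are integrable, and $\mathrm{OT}_\varepsilon=\int f^\star d\mu+\int g^\star d\nu$. Conversely, a coupling with density $e^{(f(x)+g(y)-c(x,y))/\varepsilon}$ with respect to $\mu\otimes\nu$ is optimal. Integrating $\log(d\pi^\star/d\pi_g)$ gives the gap identity used in [1, 2]: for $g$ bounded on $\operatorname{spt}\nu$,
$$
\varepsilon\,\mathrm{KL}(\pi^\star\|\pi_g)=\mathrm{OT}_\varepsilon-\mathcal J(g).\tag{1}
$$
In particular, a uniform perturbation of $g$ by $\varepsilon\eta$ changes the KL error by at most $2\eta$.

**Recovery by Pullback Classes.** Theorem 4.1 of [1] assumes compact supports, a continuous injective feature map $\varphi$, and a Euclidean class $\mathcal F$ that is dense for uniform convergence on compact sets. For fixed $\varepsilon$, it provides $a_m\in\mathcal F$ with $\mathrm{KL}(\pi^\star\|\pi_{a_m\circ\varphi})\to0$. Convergence of $\mathcal J$ and convergence in total variation follow from (1) and Pinsker's inequality.

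## 3 Landmark Potentials

**Hypothesis Class.** For a finite, nonzero, positive measure $\rho$ with compact support, define
$$
u_\rho(y)=\int e^{-c(x,y)/\varepsilon}d\rho(x),\qquad g_\rho=-\varepsilon\log u_\rho .
$$
Let $\mathcal L_N$ be the set of $g_\rho$ for which $\rho$ is supported on at most $N$ points. Its elements are pullbacks $a\circ\varphi$ through landmark features:
$$
\varphi(y)=\big(d(x_i,y)\big)_{i\le N},\qquad a(r)=-\varepsilon\log\sum_{i\le N}w_i\,e^{-r_i^2/(2\varepsilon)} .
$$
Both the landmarks $x_i$ and the weights $w_i$ are parameters. This is a positive-temperature version of the discrete $c$-concave potentials of [18].

**Reduction to Relative Approximation.** For compact supports, $g^\star=g_\rho$ with $\rho=e^{f^\star/\varepsilon}\mu$. Given another measure $\hat\rho$, put $R=u_{\hat\rho}/u_\rho$. The density of $\pi_{g_{\hat\rho}}$ with respect to $\pi^\star$ is $R(y)^{-1}/\int R^{-1}d\pi^\star_x$, where $\pi_x^\star$ is the conditional law given $x$. Jensen's inequality yields
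$$
\mathrm{KL}(\pi^\star\|\pi_{g_{\hat\rho}})\le\Psi(R):=\int\log R\,d\nu+\log\int R^{-1}d\nu .\tag{2}
$$
We will construct a sparse $\hat\rho$ for which $\Psi(R)$ is small.

## 4 Theoretical Guarantees

All proofs are in Appendix B. Until Theorem 4.5, $\mu$ and $\nu$ are supported in a compact set $K$. We fix $s\ge1$ and smooth maps $\chi_1,\dots,\chi_J:\mathbb R^s\to\mathcal M$, called charts, such that
$$
\operatorname{spt}\mu\subset\chi_1(B_1)\cup\dots\cup\chi_J(B_1).
$$
For $s=p$ this is no restriction: take the exponential maps at the points of a $1$-net of $K$. A smaller $s$ is available when the source lies on a compact submanifold. Set
$$
\tau=N^{-1/s}\varepsilon^{-1/2}.
$$

**Recovery at Every Regularization.** The error is controlled by the single parameter $\tau$.

**Theorem 4.1 (Uniform Recovery Rate).** *There is a constant $C$, depending only on $\mathcal M$, $K$ and the charts, with the following property. For all $\mu,\nu$ as above, all $\varepsilon\in(0,1]$ and all $N\ge1$, some $g\in\mathcal L_N$ with landmarks in $\operatorname{spt}\mu$ satisfies*
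$$
\mathrm{KL}(\pi^\star\|\pi_g)\le C\min\{\tau^2,\tau^{s+3}\}.\tag{3}
$$
*If $\mathcal M$ is Cartan–Hadamard, then for each integer $k\ge2$ the right side can be replaced by $C_k\tau^k$.*

Thus $O(\varepsilon^{-s/2}\eta^{-s/(s+3)})$ landmarks give KL error $\eta\le1$. By (1), the semidual gap is at most $CN^{-2/s}$ uniformly in $\varepsilon$. For comparison, the Euclidean bound of [2] becomes small only at width of order $\varepsilon^{-2\lfloor p/2\rfloor-6}$. The recovery theorem of [1] follows from (3), because every landmark potential is a uniform limit of their pullbacks on $\operatorname{spt}\nu$.

**Networks and Transport Surrogates.** The rate passes to standard architectures and to finite precision.

**Corollary 4.2 (ReLU Networks and Finite Precision).** *With a larger $C$, the bound (3) is also achieved by each of the following:*

1. *a ReLU network with at most $CN\log^2(2N/\varepsilon)$ nonzero weights, applied to $N$ landmark distances;*
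2. *a member of a subset of $\mathcal L_N$ that does not depend on $\mu,\nu$ and is indexed by $CN\log(2N/\varepsilon)$ bits.*

**Corollary 4.3 (Rates for Surrogates).** *Suppose that $\mathcal M$ is Cartan–Hadamard, and let $T_\pi(x)$ be the barycenter of $\pi_x$. For each $k\ge2$, the potential of Theorem 4.1 satisfies*
$$
\int d(T_{\pi_g},T_{\pi^\star})^2\,d\mu\le C_k\tau^k .
$$
*On any stochastically complete $\mathcal M$, (3) remains true after the second variable of both plans is smoothed by the heat kernel at any common time.*

**Optimality.** The lower bounds apply to landmark potentials, and to any model with $N$ bits of parameters, whatever its features and architecture.

**Theorem 4.4 (Lower Bounds).** *Let $\mathcal G$ be either $\mathcal L_N$ or any family of at most $2^N$ locally bounded Borel functions. The family may depend on $\varepsilon$.*

1. *Let $\mathcal M$ be arbitrary and let $K$ have nonempty interior. There are $\gamma,\tau_0>0$, depending only on $\mathcal M$ and $K$, such that if $\tau=N^{-1/p}\varepsilon^{-1/2}\ge\tau_0$, then some $\mu,\nu$ on $K$ satisfy*
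$$
\mathrm{KL}(\pi^\star\|\pi_g)\ge\gamma\tau^2,\qquad\|\pi^\star-\pi_g\|_{\rm TV}\ge\gamma\qquad\text{for all }g\in\mathcal G .
$$
2. *Let $\mathcal M=\mathbb{RP}^p$ with the round metric and $p\ge2$. There is $\gamma_\varepsilon>0$, depending only on $p$ and $\varepsilon$, such that some $\mu,\nu$ satisfy*
$$
\mathrm{KL}(\pi^\star\|\pi_g)\ge\gamma_\varepsilon N^{-1-3/p}\qquad\text{for all }g\in\mathcal G .
$$
*Here $\nu$ is uniform, and the density of $\mu$ is bounded above and below independently of $N$.*

Part 1 and Theorem 4.1 locate the threshold for recovery at $N\asymp\varepsilon^{-p/2}$, with no logarithmic loss. The group $\mathrm{SO}(3)$ is a rescaled $\mathbb{RP}^3$, so at fixed $\varepsilon$ the worst-case error of $\mathcal L_N$ on it has exact order $N^{-2}$. On $\mathbb H^2$ and $\mathrm{SPD}(3)$, which have no cut locus, the error decays faster than every power of $N$.

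**Unbounded Supports.** Fix $o\in\mathcal M$, write $|x|=d(o,x)$, and set
$$
m_2(r)=\int_{|x|>r}|x|^2\,d(\mu+\nu).
$$

**Theorem 4.5 (Recovery without Compactness).** *Assume only that $m_2(0)<\infty$, and take $s=p$. For all $N\ge1$ and $r\ge\max\{1,\sqrt{2m_2(0)}\}$, there is $\hat g\in\mathcal L_N$ such that $g=\min\{\hat g,2r^2\}$ satisfies*
$$
\mathrm{KL}(\pi^\star\|\pi_g)\le C(r)\min\{\tau^2,\tau^{p+3}\}+C\,m_2(r)/\varepsilon .\tag{4}
$$
*Here $C$ is absolute and $C(r)$ depends only on $\mathcal M,o,r$. In particular, clipped landmark potentials recover $\pi^\star$ in KL.*

*If $\mathcal M$ is homogeneous and $\int e^{a|x|^2}d(\mu+\nu)<\infty$ for some $a>0$, then a suitable $r$ gives*
$$
\mathrm{KL}(\pi^\star\|\pi_g)\le e^{C'\sqrt{\log(2N/\varepsilon)}}\min\{\tau^2,\tau^{p+3}\},
$$
*with $C'$ independent of $N$ and $\varepsilon$.*

This covers the wrapped normal distributions on $\mathbb H^2$ and $\mathrm{SPD}(3)$ that are used in the experiments of [1] but fall outside its theorem.

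## 5 Discussion and Limitations

A model of size $\varepsilon^{-p/2}$ is necessary and sufficient, up to constants, to recover entropic couplings to a fixed small accuracy in the worst case. Beyond that size, the rate of improvement depends on the cut locus.

The results concern approximation. The landmarks depend on the marginals, and we analyze neither sampling error nor training. The constants depend on the dimension. The exponent $p+3$ is proved optimal on projective spaces at fixed $\varepsilon$; we do not determine the best dependence of $\gamma_\varepsilon$ on $\varepsilon$, or the exact exponent for every other manifold with a cut locus. When size is measured in bits, the upper and lower bounds differ by the logarithm in Corollary 4.2.

## A Review on Standard Tools

**(F1) John's theorem.** Every convex body $S\subset\mathbb R^s$ satisfies $a+E\subset S\subset a+sE$ for a point $a$ and a centered ellipsoid $E$. The polar $E^\circ$ satisfies $|E||E^\circ|=|B_1|^2$.

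**(F2) Concentration.** A sum of independent variables in $[0,b]$ with total mean $1$ is at most $1/2$ with probability at most $e^{-1/(8b)}$. A sum of $m$ independent Bernoulli variables with parameters at least $1/2$ is below $m/4$ with probability at most $e^{-m/8}$. Consequently, $\{\pm1\}^m$ contains at least $e^{m/8}$ vectors at mutual Hamming distance at least $m/4$.

**(F3) Entropy inequalities.** $\mathrm{KL}(P\|Q)$ is at least each of
$$
\int\phi\,dP-\log\!\int e^\phi dQ,\qquad P(W)\log\frac1{Q(W)}-\log2,\qquad 2\|P-Q\|_{\rm TV}^2,\qquad\int(\sqrt{dP}-\sqrt{dQ})^2,
$$
for every $\phi\in L^1(P)$ and every event $W$.

**(F4) Cosine transforms** [19]. Let $i$ be an odd positive integer. On spherical harmonics of even degree $l$ on $\mathbb S^p$, the kernel $|\langle x,y\rangle|^i$ has eigenvalue
$$
C_{p,i}(-1)^{l/2}\,\frac{\Gamma((l-i)/2)}{\Gamma((l+i+p+1)/2)},\qquad C_{p,i}\ne0 .
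$$
Its modulus has order $l^{-i-(p+1)/2}$ as $l\to\infty$.

**(F5) ReLU multiplication** [20, Proposition 3]. For $M\ge2$ and $\eta<1$, multiplication on $[-M,M]^2$ is approximated within $\eta$ by a ReLU network with $O(\log(M/\eta))$ weights.

**(F6) Barycenters** [21, Theorem 6.3]. On a Cartan–Hadamard manifold, the barycenter map is $1$-Lipschitz for $W_1$.

## B Proofs

### B.1 Proof of Theorem 4.1

We cover the source by ellipsoids on which all the normalized Gibbs kernels become bounded and log-convex after one common reweighting. We then apply a random quadrature rule on each ellipsoid.

Let $K'=K\cup\bigcup_i\chi_i(B_3)$ and $D=\max\{1,\operatorname{diam}K'\}$. We first recall the semiconcavity of the cost, keeping track of its constant.

**Lemma B.1 (Semiconcavity).** *There is $\Lambda\ge1$ such that $z\mapsto\frac\Lambda2|z|^2-c(\chi(z),y)$ is $1$-strongly convex on $B_3$ for every chart $\chi$ and every $y\in K$. If $\mathcal M$ is homogeneous and the charts are exponential maps in orthonormal frames, one can take $\Lambda\le C_{\mathcal M}D$.*

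*Proof.* Choose $r_0>0$ smaller than the injectivity radius at every point of $K'$, and put $\theta=r_0/(r_0+D)$. Given $x=\chi(z)$, let $x'$ lie at fraction $\theta$ of a minimizing geodesic from $x$ to $y$. The triangle and Cauchy–Schwarz inequalities give
$$
c(w,y)\le \frac{c(w,x')}\theta+\frac{c(x',y)}{1-\theta}\qquad\text{for all }w,
$$
with equality at $w=x$. Since $d(x,x')\le r_0$, the function $c(\chi(\cdot),y)$ is touched from above at $z$ by a smooth function with Hessian at most $C/\theta$. This holds at every $z$. Restricting to segments shows that $c(\chi(z),y)-C|z|^2/(2\theta)$ is concave. Take $\Lambda=1+C/\theta$. In the homogeneous case, $r_0$ and $C$ depend only on $\mathcal M$. ∎

**Lemma B.2 (Ellipsoid covering).** *Let $L\ge1$, let $H:B_3\to[-L,L]$ be continuous and $1$-strongly convex, and let $\delta\in(0,1]$. There are at most $C_sL^s\delta^{-s/2}$ points $z_j\in B_1$ and invertible matrices $A_j$, with $\|A_j\|\le\sqrt\delta/10$, such that the ellipsoids $z_j+A_jB_1$ cover $B_1$ and*
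$$
H(z_j+v)\le H(z_j)+\xi\cdot v+\delta\qquad\text{for all }v\in A_jB_{10},\ \xi\in\partial H(z_j).
$$

*Proof.* For $z\in B_2$ and $\xi\in\mathbb R^s$, define
$$
F(z,\xi)=H(z)-\xi\cdot z-\min_{w\in B_3}\big(H(w)-\xi\cdot w\big),\qquad S(z)=\{\xi:F(z,\xi)\le\delta\}.
$$
The function $F(z,\cdot)$ is convex and nonnegative, and it vanishes on $\partial H(z)$. Let $z(\xi)$ be the minimizer above and fix any $\xi_0\in\partial H(z)$. Strong convexity, and the test point $w=z+\xi/|\xi|$, give
$$
\tfrac12|z-z(\xi)|^2\le F(z,\xi)\le\tfrac12|\xi-\xi_0|^2,\qquad F(z,\xi)\ge|\xi|-2L.\tag{5}
$$
So $S(z)$ is a convex body containing a ball of radius $\sqrt\delta$. The norm
$$
\|v\|_z=\delta^{-1}\max_{\xi,\xi'\in S(z)}(\xi-\xi')\cdot v
$$
therefore has unit ball $U(z)\subset B_{\sqrt\delta/2}$.

*The norms vary slowly.* Let $z\in B_1$ and $\|v\|_z\le1/2$. If $F(z,\xi)>\delta$, convexity places $\xi_0+\delta(\xi-\xi_0)/F(z,\xi)$ in $S(z)$. Hence, for every $\xi$,
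$$
|(\xi-\xi_0)\cdot v|\le\tfrac12\max\{\delta,F(z,\xi)\}.\tag{6}
$$
With $e(v)=H(z+v)-H(z)-\xi_0\cdot v\ge0$, we also have
$$
F(z+v,\xi)=F(z,\xi)+e(v)-(\xi-\xi_0)\cdot v.\tag{7}
$$
For $\xi\in\partial H(z+v)$ the left side vanishes, so (6) gives
$$
e(v)\le\delta/2.\tag{8}
$$
By (6)–(8), $F(z+v,\cdot)\le2\delta$ on $S(z)$, and $F(z,\cdot)\le2\delta$ on $S(z+v)$. By convexity, the $2\delta$-sublevel set of $F(w,\cdot)$ lies in a translate of $2S(w)$ for every $w\in B_2$. Thus
$$
\tfrac12\|\cdot\|_z\le\|\cdot\|_{z+v}\le2\|\cdot\|_z.\tag{9}
$$

*Counting.* Let $E_z$ be the ellipsoid given by (F1) for $S(z)$. Then
$$
\frac\delta{2s}E_z^\circ\subset U(z)\subset\frac\delta2E_z^\circ,\qquad\text{so}\qquad|U(z)||S(z)|\ge\gamma_s\delta^s .
$$
Put $\lambda=1/(20s)$, and consider points $z_j\in B_1$ for which the sets $z_j+\frac\lambda5U(z_j)$ are disjoint. The products $(z_j+\frac\lambda5U(z_j))\times S(z_j)$ are then disjoint subsets of $\{F\le2\delta\}$, each of volume at least $\gamma_s\delta^s$. By (5), $\{F\le2\delta\}$ is contained in
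$$
\{(z,\xi):|\xi|\le4L,\ |z-z(\xi)|\le2\sqrt\delta\},
$$
which has volume $C_sL^s\delta^{s/2}$. There are thus at most $C_sL^s\delta^{-s/2}$ points.

*Covering.* Take a maximal such family. For each $z\in B_1$, the set $z+\frac\lambda5U(z)$ meets some $z_j+\frac\lambda5U(z_j)$. Applying (9) twice, through a common point, gives $\|z-z_j\|_{z_j}\le\lambda/5+4\lambda/5=\lambda$. Choose $A_j$ with $A_jB_1=\frac{\lambda\delta}2E_{z_j}^\circ$. Then $\lambda U(z_j)\subset A_jB_1$ and $A_jB_{10}\subset\frac12U(z_j)$. These inclusions and (8) prove the lemma. ∎

The next lemma supplies the quadrature on one ellipsoid. We write $\sigma(\kappa)=\int\kappa\,d\sigma$.

**Lemma B.3 (Random quadrature).** *Let $\nu$ be finitely supported. For $y\in\operatorname{spt}\nu$, let $b_y>0$ and let $\kappa_y:B_2\to[0,b_y]$ be convex. Let $\sigma$ be a finitely supported positive measure on $B_1$ of mass $m>0$, and let $n\ge1$ and $k\ge2$ be integers.*

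*There is a random measure $\hat\sigma$ on $\operatorname{spt}\sigma$ with mean $\sigma$ and at most $C_{s,k}n$ atoms. It is a sum of independent positive measures whose masses are deterministic and at most $m/n$, and*
$$
\int\operatorname{Var}\hat\sigma(\kappa_y)\,d\nu(y)\le C_s\,m^2n^{-1-3/s}\int b_y^2\,d\nu(y).
$$
*If each $\kappa_y$ is smooth, with derivatives of order $k$ bounded by $C'b_y$ on $B_1$, the bound also holds with $n^{-1-2k/s}$ and a constant depending on $s,k,C'$.*

*Proof.* For $v\in B_1$ choose $\xi_y(v)\in\partial\kappa_y(v)$. Since $0\le\kappa_y\le b_y$ on $B_2$, we have $|\xi_y(v)|\le b_y$. Put
$$
V=\int b_y^2\,d\nu,\qquad\zeta(v)=V^{-1}\int b_y\,\xi_y(v)\,d\nu(y).
$$
The map $\zeta$ is monotone and $|\zeta|\le1$. Group the points $v\in\operatorname{spt}\sigma$ according to the grid cube of side $n^{-1/s}$ that contains $v+\zeta(v)$. There are at most $C_sn$ groups. By monotonicity, points $v,v_0$ in one group satisfy
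$$
|v-v_0|^2+|\zeta(v)-\zeta(v_0)|^2\le h^2,\qquad h=\sqrt s\,n^{-1/s}.
$$
Fix a point $v_0$ in each group, and let $r_y(v)=\kappa_y(v)-\kappa_y(v_0)-\xi_y(v_0)\cdot(v-v_0)$ on that group. Convexity gives
$$
0\le r_y(v)\le(\xi_y(v)-\xi_y(v_0))\cdot(v-v_0)\le2b_yh .
$$
Multiplying the two upper bounds and integrating,
$$
\int r_y(v)^2d\nu(y)\le2hV\,(\zeta(v)-\zeta(v_0))\cdot(v-v_0)\le Vh^3.\tag{10}
$$

Split the restriction of $\sigma$ to each group $Q$ into $\lceil n\sigma(Q)/m\rceil$ equal measures. This gives at most $C_sn$ pieces $\sigma'$, each of mass $|\sigma'|\le m/n$. The positive measures on $\operatorname{spt}\sigma'$ that share the moments of $\sigma'$ up to degree $k-1$ form a polytope. Its vertices have at most $\binom{s+k-1}{s}$ atoms. Write $\sigma'$ as a convex combination of vertices, and draw a vertex $\hat\sigma'$ with those probabilities, independently for each piece. Let $\hat\sigma=\sum\hat\sigma'$.

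Affine functions are integrated exactly, so Cauchy–Schwarz gives
$$
\operatorname{Var}\hat\sigma'(\kappa_y)\le\mathbb E\,[\hat\sigma'(r_y)^2]\le|\sigma'|\,\sigma'(r_y^2).
$$
Integrate in $y$, apply (10), and use $\sum|\sigma'|^2\le m^2/n$. In the smooth case, replace $r_y$ by the remainder of the Taylor polynomial of degree $k-1$, whose modulus is at most $Cb_yh^k$. ∎

*Proof of Theorem 4.1.* Normalize $\rho$ in (2) to be a probability measure; $\Psi$ is invariant under scaling of $R$. The cost is $D$-Lipschitz in each variable on $K$. Moving $\rho$ and $\nu$ to finite $\eta$-nets of their supports therefore changes $\Psi(u_{\hat\rho}/u_\rho)$ by at most $6D\eta/\varepsilon$, uniformly over $\hat\rho$ on $K$. Since $\eta$ is arbitrary, it suffices to bound $\Psi$ for arbitrary finitely supported $\rho$ and $\nu$. Below, $y$ ranges over $\operatorname{spt}\nu$.

Fix $\delta\in[\varepsilon,1]$ and an integer $n\ge1$, to be chosen later, and put $\beta=\delta/\varepsilon$.

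**Step 1: localization.** For each chart $\chi$, define
$$
h_y(z)=g_\rho(y)-c(\chi(z),y)+\tfrac\Lambda2|z|^2,\qquad H=\max_yh_y .
$$
These functions are $1$-strongly convex on $B_3$ and bounded by $L=D^2+5\Lambda$. Apply Lemma B.2 in every chart, and index all the resulting ellipsoids by $j$. Assign each atom $x$ of $\rho$ to one ellipsoid and write $x=\chi(z_j+A_jv)$ with $v\in B_1$. Discard ellipsoids that receive no atom.

Choose $y_j$ with $h_{y_j}(z_j)=H(z_j)$, and an affine function $\ell_j$ supporting $h_{y_j}$ at $z_j$. Then $\ell_j$ also supports $H$ at $z_j$. For $v\in B_{10}$ and $z=z_j+A_jv$, set
$$
\kappa_{j,y}(v)=e^{(h_y(z)-\ell_j(z)-\delta)/\varepsilon},\qquad w_j(v)=e^{(\ell_j(z)+\delta-\Lambda|z|^2/2)/\varepsilon}.
$$
Each $\kappa_{j,y}$ is log-convex, and $\kappa_{j,y}\le1$ by Lemma B.2. Also $\kappa_{j,y_j}\ge e^{-\beta}$, and
$$
w_j(v)\,\kappa_{j,y}(v)=e^{-c(\chi(z),y)/\varepsilon}/u_\rho(y).
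$$
Let $\sigma_j$ place mass $w_j(v)\rho(\{x\})$ at the coordinate $v$ of each atom $x$ assigned to $j$, and let $m_j$ be its total mass. Then
$$
\sum_j\sigma_j(\kappa_{j,y})=1\quad\text{for every }y,\qquad m_j\le e^\beta.\tag{11}
$$
The second statement follows from the first with $y=y_j$.

**Step 2: a Harnack inequality.** The function $\psi=-\log\kappa_{j,y}$ is concave and nonnegative on $B_{10}$. For $v,v'\in B_2$, write $v'=\frac23v+\frac13(3v'-2v)$, where $3v'-2v\in B_{10}$. This gives $\psi(v')\ge\frac23\psi(v)$. With $b_{j,y}=(\min_{B_2}\kappa_{j,y})^{1/2}$, we obtain
$$
b_{j,y}^2\le\kappa_{j,y}\le b_{j,y}^{4/3}\le b_{j,y}\le1\qquad\text{on }B_2.\tag{12}
$$
By (11), it follows that
$$
\sum_jm_jb_{j,y}^2\le1.\tag{13}
$$

**Step 3: variance.** Apply Lemma B.3 with $k=2$ independently to each $\sigma_j$, using the bounds $b_{j,y}$. Dividing by the weights $w_j$ and mapping back to $\mathcal M$ gives a random measure $\hat\rho$ on $\operatorname{spt}\rho$. It has at most $C_0n\delta^{-s/2}$ atoms, where $C_0=C_sJL^s\ge1$. The ratio $R=u_{\hat\rho}/u_\rho$ satisfies
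$$
R(y)=\sum_j\hat\sigma_j(\kappa_{j,y}),\qquad\mathbb ER(y)=1 .
$$
Independence, (11) and (13) give
$$
\mathbb E\int(R-1)^2d\nu\le C_sn^{-1-3/s}\int\sum_jm_j^2b_{j,y}^2\,d\nu\le C_se^\beta n^{-1-3/s}.\tag{14}
$$

**Step 4: small values of $R$.** Fix $y$ and let $\alpha=\max_jm_jb_{j,y}\in(0,e^\beta]$. Each $\hat\sigma_j$ has mass $m_j$, so (11) and (12) give the deterministic bound
$$
R(y)\ge\sum_jm_jb_{j,y}^2\ge e^{-\beta}\alpha^2 .
$$
Moreover, $R(y)$ is a sum of independent variables in $[0,\alpha/n]$. By (F2),
$$
\mathbb E\big[R(y)^{-1}\mathbf 1_{R(y)\le1/2}\big]\le e^\beta\alpha^{-2}e^{-n/(8\alpha)}\le Ce^\beta\exp\!\big(-ne^{-\beta}/16\big).\tag{15}
$$
The last step uses $\sup_{\alpha>0}\alpha^{-2}e^{-1/(16\alpha)}<\infty$, so $C$ is absolute.

**Step 5: choice of scales.** There are three cases.

*(a) $N\ge C_0\varepsilon^{-s/2}$.* Then $\tau\le1$. Take $\delta=\varepsilon$ and $n=\lfloor\tau^{-s}/C_0\rfloor$. Since $\log t\le t-1$,
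$$
\Psi(R)\le\int\frac{(R-1)^2}R\,d\nu\le\int\Big(2(R-1)^2+R^{-1}\mathbf 1_{R\le1/2}\Big)d\nu .
$$
By (14) and (15) with $\beta=1$, we get $\mathbb E\Psi(R)\le C_sn^{-1-3/s}\le C_sC_0^{1+3/s}\tau^{s+3}$.

*(b) $C_0\le N<C_0\varepsilon^{-s/2}$.* Take $n=1$ and $\delta=(C_0/N)^{2/s}$, so that $\beta=C_0^{2/s}\tau^2>1$. Jensen's inequality and (15) give
$$
\mathbb E\Psi(R)\le\log\mathbb E\!\int R\,d\nu+\log\mathbb E\!\int R^{-1}d\nu\le\log(2+Ce^\beta)\le C\beta .
$$

*(c) $N<C_0$.* Let $\hat\rho$ be a single atom of $\rho$. Then $\Psi(R)\le\max\log R-\min\log R\le D^2/\varepsilon\le LC_0^{2/s}\tau^2$.

In cases (b) and (c) we have $\tau^s>1/C_0$, and hence $\tau^2\le C_0^{1+1/s}\tau^{s+3}$. In every case $\hat\rho$ has at most $N$ atoms, and some realization satisfies (3) with
$$
C\le C_s\,(JL^s)^5.\tag{16}
$$

**Step 6: Cartan–Hadamard manifolds.** Now $c$ is smooth. Use Lemma B.3 with the given $k$, which changes $C_0$ by a factor depending on $s$ and $k$. In case (a), $\|A_j\|\le\sqrt\varepsilon$, so the derivatives of $\psi=-\log\kappa_{j,y}$ of orders $2,\dots,k$ are bounded by $C_k$. Concavity and nonnegativity on $B_2$ give $|\nabla\psi|\le\psi$ on $B_1$. By (12), the derivatives of $\kappa_{j,y}$ of order $k$ are therefore bounded on $B_1$ by
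$$
C_k(1+\psi)^ke^{-\psi}\le C_k\,\kappa_{j,y}^{3/4}\le C_k\,b_{j,y}.
$$
So (14) holds with $n^{-1-2k/s}$, and case (a) gives the bound $C_k\tau^{s+2k}\le C_k\tau^k$. In cases (b) and (c), $\tau$ is bounded below, so $\tau^2\le C_k\tau^k$. ∎

### B.2 Proofs of Corollaries 4.2 and 4.3

*Proof of Corollary 4.2.* Put $T=\log(2N/\varepsilon)$ and $\eta=(2N)^{-4}\le\min\{\tau^2,\tau^{s+3}\}$. By (1), it suffices to approximate the potential of Theorem 4.1 within $O(\varepsilon\eta)$ on $K$. Up to an additive constant, that potential is
$$
g=-\varepsilon\log\sum_ie^{q_i/\varepsilon},\qquad q_i=b_i-\tfrac12d(x_i,\cdot)^2,\qquad\max_ib_i=0 .
$$
It is $1$-Lipschitz in $(q_i)$ for the maximum norm. Raising every $b_i$ to at least $-D^2/2-\varepsilon\log(N/\eta)$ changes $g$ on $K$ by at most $\varepsilon\eta$.

For part 2, round the $b_i$ to multiples of $\varepsilon\eta$ and the $x_i$ to an $(\varepsilon\eta/D)$-net of $K$. Each landmark then takes $O(T)$ bits.

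For part 1, compute the $q_i$ within $\varepsilon\eta$ by (F5), and compute their maximum $q$ exactly. Then $g=-q-\varepsilon\log S$, where $S=\sum_ie^{-(q-q_i)/\varepsilon}\in[1,N]$. Clipping each $(q-q_i)/\varepsilon$ at $\log(N/\eta)$ changes $S$ by at most $\eta$. For $S\in[1/2,2N]$,
$$
\log S=-\log2+\sum_{i=-1}^{\lceil\log_2N\rceil}\log\operatorname{clip}_{[1,2]}(2^{-i}S).
$$
It remains to evaluate $O(N)$ copies of $e^{-t}$ on $[0,\log(N/\eta)]$ and of $\log$ on $[1,2]$, each within $\eta/N$. After rescaling the interval to $[0,1]$, Taylor polynomials of degree $O(T)$ with coefficients $e^{O(T)}$ suffice. Horner's scheme and (F5) evaluate each of them with $O(T^2)$ weights. ∎

*Proof of Corollary 4.3.* By (F6) and Pinsker's inequality,
$$
d\big(T_{\pi_g}(x),T_{\pi^\star}(x)\big)^2\le D^2\|\pi_{g,x}-\pi^\star_x\|_{\rm TV}^2\le\tfrac12D^2\,\mathrm{KL}(\pi_x^\star\|\pi_{g,x}).
$$
Integrate against $\mu$, and use the chain rule for KL and Theorem 4.1. Under stochastic completeness, heat smoothing is a Markov kernel, so it cannot increase KL. ∎

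### B.3 Proof of Theorem 4.4

*Proof of part 1.* Fix a small closed geodesic ball $\Omega\subset K$. By volume comparison, there is $C_1\ge1$ such that
$$
\sum_{y\in Y}e^{-c(x,y)/(2h^2)}\le C_1\tag{17}
$$
for all $h\le1$, all $x\in\Omega$ and all $h/2$-separated $Y\subset\Omega$. Put $q=2p+1$, and choose $A$ so large that
$$
A\ge8\sqrt p\,(1+\log 2p),\qquad\frac{4(2+\log C_1)}{(A-2)^2}\le\frac1{8q}.
$$
Let $\eta=1/(2A\sqrt p)$, $m=6N$ and $h=\gamma_0N^{-1/p}$. For $\gamma_0$ small enough, independently of $N$, there are points $z_1,\dots,z_m$ at mutual distance at least $Ah$ whose $Ah$-balls lie in $\Omega$, and on these balls normal coordinates distort distances by a factor at most $1+\eta$. We take $\tau_0\ge1/\gamma_0$, so that $\varepsilon\le h^2$.

Using an orthonormal frame at $z_j$, define the cluster
$$
Y_j=\{z_j\}\cup\{y_{j,e}:e=\pm e_1,\dots,\pm e_p\},\qquad y_{j,e}=\exp_{z_j}(he).
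$$
Let $\nu$ be uniform on $\bigcup_jY_j$. Let $\mu$ be uniform on points $x_j\in Y_j$, one per cluster, to be chosen.

*The optimal plan mostly stays within clusters.* The plan that spreads $x_j$ uniformly over $Y_j$ shows that $\mathrm{OT}_\varepsilon\le2h^2+\varepsilon\log m$. By (F3) with $\phi=-c/(2\varepsilon)$, and by (17),
$$
\tfrac12\int c\,d\pi^\star+\varepsilon\,\mathrm{KL}(\pi^\star\|\mu\otimes\nu)\ge\varepsilon\log m-h^2\log C_1 .
$$
Subtracting gives $\int c\,d\pi^\star\le2(2+\log C_1)h^2$. Pairs in different clusters cost at least $(A-2)^2h^2/2$, so they carry $\pi^\star$-mass at most $1/(8q)$.

*Bad clusters force a large error.* Call $j$ bad for $g$ if there are $y_j,y_j'\in Y_j$ with
$$
g(y_j)-c(x_j,y_j)\le g(y_j')-c(x_j,y_j')-h^2 .
$$
Suppose that at least $m/4$ indices are bad, and let $W=\{(x_j,y_j):j\text{ bad}\}$. The points $y_j$ have total $\nu$-mass at least $1/(4q)$, so $\pi^\star(W)\ge1/(8q)$. On the other hand, $\pi_g(W)\le e^{-h^2/\varepsilon}$. Since $h^2/\varepsilon=\gamma_0^2\tau^2$, (F3) gives
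$$
\mathrm{KL}(\pi^\star\|\pi_g)\ge\frac{\gamma_0^2\tau^2}{8q}-\log2,\qquad\|\pi^\star-\pi_g\|_{\rm TV}\ge\frac1{8q}-e^{-\gamma_0^2\tau^2}.
$$
For large $\tau_0$ these are the claimed bounds. It remains to choose the $x_j$ so that every $g\in\mathcal G$ has at least $m/4$ bad indices.

*Finite families.* Take $x_j=y_{j,\omega_je_1}$ with independent uniform signs $\omega_j$. Since $c(y_{j,e_1},y_{j,-e_1})\ge h^2$, the index $j$ is bad whenever $g(y_{j,-\omega_je_1})\le g(x_j)$. For fixed $g$ these events are independent, each with probability at least $1/2$. By (F2) and $2^Ne^{-m/8}<1$, one choice of signs works for all $g\in\mathcal G$.

*Landmark potentials.* Take $x_j=z_j$, and let $g=g_{\hat\rho}\in\mathcal L_N$. For at least $5N$ indices $j$, every landmark is at distance at least $Ah/2$ from $z_j$. Fix such a $j$ and a landmark $x$. Let $v\in T_{z_j}\mathcal M$ have length $Ah/2$ and point along a minimizing geodesic to $x$. Choose $e\in\{\pm e_i\}$ with $v\cdot e\ge|v|/\sqrt p$. Then
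$$
d(\exp_{z_j}v,\,y_{j,e})\le(1+\eta)\Big(|v|-\frac h{\sqrt p}+\frac hA\Big)\le|v|-\frac h{2\sqrt p}.
$$
Hence $d(x,y_{j,e})\le d(x,z_j)-h/(2\sqrt p)$, and so $c(x,y_{j,e})\le c(x,z_j)-Ah^2/(8\sqrt p)$. Summing over the landmarks,
$$
\sum_eu_{\hat\rho}(y_{j,e})\ge \exp\!\Big(\frac{Ah^2}{8\sqrt p\,\varepsilon}\Big)u_{\hat\rho}(z_j).
$$
Some $e$ therefore satisfies $g(y_{j,e})\le g(z_j)-Ah^2/(8\sqrt p)+\varepsilon\log2p\le g(z_j)-h^2$, and $j$ is bad. ∎

For part 2, constants may depend on $p$ and $\varepsilon$, and $\|\cdot\|$ is the $L^2$ norm for the normalized volume $dy$ on $\mathbb{RP}^p$. For a finite signed measure $\sigma$, let $\sigma_l$ be its spherical harmonic component of even degree $l$, and set
$$
\mathcal E_\theta(\sigma)=\sum_le^{-\theta l(l+p-1)}\|\sigma_l\|^2 .
$$
We extend $\sigma\mapsto u_\sigma$ linearly. The cut locus limits how strongly this map smooths.

**Lemma B.4 (Limited smoothing).** *There are $l_0$ and $\gamma>0$ such that, for all $\sigma$ and $\theta>0$,*
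$$
\|u_\sigma\|^2\ge\gamma\,\theta^{(p+3)/2}\Big(\mathcal E_\theta(\sigma)-\sum_{l<l_0}\|\sigma_l\|^2\Big).
$$

*Proof.* The Gibbs kernel is $G(|\langle x,y\rangle|)$, where $G(t)=\exp(-\arccos(t)^2/(2\varepsilon))$. The function $G$ is smooth on $[0,1]$, because $\arccos^2$ is analytic at $1$, and $G'(0)>0$. Choose an integer $k$ with $2k>(p+3)/2$. The remainder
$$
G(|t|)-\sum_{i<2k,\ i\text{ odd}}\frac{G^{(i)}(0)}{i!}|t|^i
$$
belongs to $C^{2k}([-1,1])$. Applying the spherical Laplacian $k$ times shows that the corresponding kernel has eigenvalues $O(l^{-2k})$. By (F4), the term $i=1$ dominates all others. The eigenvalues of the Gibbs kernel thus satisfy $|\lambda_l|\ge\gamma l^{-(p+3)/2}$ for all even $l\ge l_0$, for some $l_0\ge2$. Now use $\|u_\sigma\|^2=\sum_l\lambda_l^2\|\sigma_l\|^2$ and $e^{-\theta l^2}\le C(\theta l^2)^{-(p+3)/2}$. ∎

*Proof of part 2.* Let $\nu=dy$. Write $Q_g(x,y)=e^{(\mathcal T_\nu g(x)+g(y)-c(x,y))/\varepsilon}$, and define the pseudometric
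$$
\Delta(g,g')=\big\|\sqrt{Q_g}-\sqrt{Q_{g'}}\big\|_{L^2(dx\,dy)} .
$$
Let $\rho$ be a probability density with values in $[1/2,3/2]$. The plan $\rho(x)e^{-c(x,y)/\varepsilon}u_\rho(y)^{-1}dx\,dy$ has second marginal $\nu$, and its first marginal $\mu_\rho$ has density bounded above and below. It has Gibbs form, so it is the optimal plan for $(\mu_\rho,\nu)$, with $g^\star=g_\rho$. For this problem, (F3) gives
$$
\mathrm{KL}(\pi^\star\|\pi_g)\ge\gamma\,\Delta(g_\rho,g)^2\qquad\text{for every }g.\tag{18}
$$

Next, for any two probability measures $\rho,\rho'$,
$$
\Delta(g_\rho,g_{\rho'})\ge\gamma\,\|u_\rho-u_{\rho'}\|.\tag{19}
$$
To see this, fix $x$ and write $Q_{g_\rho}=e^{-c/\varepsilon}/(Zu_\rho)$ and $Q_{g_{\rho'}}=e^{-c/\varepsilon}/(Z'u_{\rho'})$, with normalizing constants $Z,Z'$. All factors are bounded above and below, so $|\sqrt{Q_{g_\rho}}-\sqrt{Q_{g_{\rho'}}}|\ge\gamma|Zu_\rho-Z'u_{\rho'}|$. By symmetry, $u_\rho$ and $u_{\rho'}$ have the same integral. Hence $|Z-Z'|\le C\|Zu_\rho-Z'u_{\rho'}\|$, and then $\|u_\rho-u_{\rho'}\|\le C\|Zu_\rho-Z'u_{\rho'}\|$. Integrating in $x$ proves (19).

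*Landmark potentials.* Take $\rho=1$. Let $\hat\rho=\sum_{i\le N}w_i\delta_{x_i}$ be normalized to mass one, and put $\sigma=\hat\rho-dy$. The heat kernel is positive, and for $\theta\le1$ it is at least $\gamma\theta^{-p/2}$ on the diagonal. Therefore
$$
\mathcal E_\theta(\sigma)\ge\gamma\theta^{-p/2}\sum_iw_i^2-1\ge\gamma\theta^{-p/2}/N-1 .
$$
Also $\sum_{l<l_0}\|\sigma_l\|^2\le C$. With $\theta$ a small multiple of $N^{-2/p}$, Lemma B.4 gives $\|u_\sigma\|^2\ge\gamma N^{-1-3/p}$. Conclude by (18) and (19).

*Finite families.* Let $m=m_0N$, with $m_0\ge6$ a large integer. Choose $m$ disjoint balls of radius $h\asymp m^{-1/p}$. Choose smooth functions $\phi_j$ supported in them, with
$$
\int\phi_j=0,\qquad|\phi_j|\le\tfrac12,\qquad|\nabla\phi_j|\le C/h,\qquad\|\phi_j\|^2\ge\gamma/m .
$$
By (F2), there are more than $2^N$ sign vectors $\omega$ at mutual Hamming distance at least $m/4$. Put $\rho_\omega=1+\sum_j\omega_j\phi_j$.

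For two distinct such vectors, $\sigma=\rho_\omega-\rho_{\omega'}$ satisfies $\|\sigma\|^2\ge\gamma_1$ and $\|\nabla\sigma\|^2\le C/h^2$, with $\gamma_1,C$ independent of $m$. Each bump has mean zero and harmonics of degree below $l_0$ are Lipschitz, so $\sum_{l<l_0}\|\sigma_l\|^2\le Ch^2$. This is at most $\gamma_1/4$ for large $m_0$. With $\theta$ a small multiple of $h^2$,
$$
\mathcal E_\theta(\sigma)\ge\|\sigma\|^2-\theta\|\nabla\sigma\|^2\ge\gamma_1/2 .
$$
By Lemma B.4 and (19), the potentials $g_{\rho_\omega}$ are $\gamma h^{(p+3)/2}$-separated for $\Delta$. They outnumber $\mathcal G$, so one of them is at least half this distance from every $g\in\mathcal G$. Apply (18) to that potential. ∎

### B.4 Proof of Theorem 4.5

Let $\alpha=(\mu+\nu)(\{|x|>r\})$, so that $\alpha\le m_2(r)/r^2\le1/2$. Let $\mu'$ be $\mu$ conditioned on $\{|x|\le r\}$, and let $\nu'$ be $\nu$ conditioned on $\{|y|\le4r\}$. Primes refer to the transport problem between $\mu'$ and $\nu'$.

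Apply Theorem 4.1 on the ball of radius $4r$. It gives a probability measure $\hat\rho$ with at most $N$ atoms, all in $\{|x|\le r\}$, such that $\hat g=g_{\hat\rho}$ satisfies
$$
\mathrm{OT}_\varepsilon'-\mathcal J'(\hat g)\le\varepsilon\,C(r)\min\{\tau^2,\tau^{p+3}\}.\tag{20}
$$

*Comparing the semidual values.* We have $0\le\hat g(y)\le(|y|+r)^2/2$. Hence $g=\hat g$ for $|y|\le r$, and $\hat g\le13r^2$ for $|y|\le4r$. This gives
$$
\int g\,d\nu\ge\int\hat g\,d\nu'-Cr^2\alpha .
$$
Let $|x|\le r$. Then $\int e^{(\hat g-c(x,\cdot))/\varepsilon}d\nu'\ge\frac12e^{-2r^2/\varepsilon}$, while $g(y)-c(x,y)\le-2r^2$ for $|y|>4r$. Therefore
$$
\int e^{(g-c(x,\cdot))/\varepsilon}d\nu\le(1+2\alpha)\int e^{(\hat g-c(x,\cdot))/\varepsilon}d\nu' ,
$$
and so $\mathcal T_\nu g(x)\ge\mathcal T_{\nu'}\hat g(x)-2\alpha$. In addition, $|\mathcal T_{\nu'}\hat g|\le13r^2$ on $\{|x|\le r\}$, and $\mathcal T_\nu g\ge-2r^2$ everywhere. Together these bounds yield
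$$
\mathcal J(g)\ge\mathcal J'(\hat g)-C\,m_2(r).\tag{21}
$$

*Comparing the optimal values.* Normalize the potentials of the original problem by $\int f^\star d\mu=\int g^\star d\nu=\mathrm{OT}_\varepsilon/2\ge0$. For $|x|>r$, Jensen's inequality gives
$$
f^\star(x)\le\int c(x,y)\,d\nu(y)\le|x|^2+m_2(0)\le2|x|^2 ,
$$
and the same bound holds for $g^\star$. The conditioning events have probability at least $1/2$, so $\int f^\star d\mu'$ and $\int g^\star d\nu'$ are both at least $\mathrm{OT}_\varepsilon/2-4m_2(r)$. Also,
$$
\iint e^{(f^\star(x)+g^\star(y)-c(x,y))/\varepsilon}d\mu'\,d\nu'\le(1-\alpha)^{-2}.
$$
Apply the first inequality in (F3) to the optimal plan for $(\mu',\nu')$, with $\phi$ equal to this exponent. We obtain
$$
\mathrm{OT}_\varepsilon'\ge\mathrm{OT}_\varepsilon-8m_2(r)+2\varepsilon\log(1-\alpha)\ge\mathrm{OT}_\varepsilon-12\,m_2(r).\tag{22}
$$
Combining (20)–(22) with (1) proves (4). Letting $N\to\infty$ and then $r\to\infty$ gives recovery in KL.

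*Homogeneous manifolds.* Use exponential charts at a maximal $1$-separated subset of the ball of radius $4r$. Balls of radius $1/2$ all have the same volume, and volume grows at most exponentially, so $J\le e^{Cr}$. Lemma B.1 gives $L\le Cr^2$. By (16), $C(r)\le e^{Cr}$.

The moment assumption gives $m_2(r)\le Ce^{-ar^2/2}$. Take $r$ to be a large multiple of $\sqrt{\log(2N/\varepsilon)}$. Then $r$ is admissible, and $m_2(r)/\varepsilon\le N^{-4}\le\min\{\tau^2,\tau^{p+3}\}$. The last claim now follows from (4). ∎
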